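# Sharp cost estimates for the logarithmic penalization of semilinear elliptic control problems without second order conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a semilinear elliptic control problem with a nonnegative control, penalized by a logarithmic barrier with parameter $\varepsilon$. Bonnans and Silva proved that the error in the cost is $O(\varepsilon)$ under strict complementarity and a second order condition. We show that at any strict local solution, with adjoint state $p_0$, this error is at most $(\frac12\operatorname{mes}\{p_0=0\}+o(1))\,\varepsilon|\log\varepsilon|$. This bound is optimal on every bounded $C^2$ domain of dimension at least two, for every smooth, nondecreasing, Lipschitz nonlinearity that is not affine. More precisely, we construct smooth data for which it is attained along a sequence of parameters, with an arbitrarily slow remainder and with any prescribed value of $\operatorname{mes}\{p_0=0\}$ below the measure of the domain. Along the same sequence the controls, states and adjoint states converge arbitrarily slowly.

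## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be a bounded connected open set with $C^2$ boundary. Given $s\in[2,\infty)$ with $s>n/2$, we study the problem

$$
\operatorname{Min}\ J_0(u):=\tfrac12\int_\Omega(y_u-\bar y)^2\,dx+\tfrac N2\int_\Omega u^2\,dx\quad\text{s.t. } u\in\mathcal U^s_+:=L^s(\Omega;\mathbb R_+).\tag{$\mathcal{CP}^s_0$}
$$

The state $y_u$ and the adjoint state $p_u$ vanish on $\partial\Omega$ and solve

$$-\Delta y_u+\phi(y_u)=f+u,\qquad-\Delta p_u+\phi'(y_u)p_u=y_u-\bar y .$$

The data satisfy $N>0$, $f\in L^s$ and $\bar y\in C^2(\bar\Omega)$. The function $\phi$ is $C^2$, with $0\le\phi'\le L$. A local solution $u_0$ with adjoint state $p_0$ satisfies $u_0=p_0^-/N$, where $a^\pm:=\max\{\pm a,0\}$. We put

$$A:=\{x\in\Omega\,;\ p_0(x)>0\},\qquad Z:=\{x\in\Omega\,;\ p_0(x)=0\}.$$

Bonnans and Silva [5, 6] approximate $u_0$ by interior penalties. For the logarithmic barrier, $u_\varepsilon$ minimizes $J_\varepsilon(u):=J_0(u)-\varepsilon\int_\Omega\log u$ in a ball around $u_0$. Their hypotheses are the following.

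**(H1)** $\operatorname{mes}Z=0$.

**(H2)** $D^2J_0(u_0)$ is coercive on the cone $\{v\in L^2\,;\ v=0\text{ on }A,\ v\ge0\text{ on }Z\}$.

Under them they obtain

$$\|u_\varepsilon-u_0\|_\infty=O(\sqrt\varepsilon),\qquad\Gamma(\varepsilon):=J_0(u_\varepsilon)-J_0(u_0)=O(\varepsilon).\tag{1}$$

If $\phi$ is affine, the problem is convex, and the classical duality argument [8] gives $\Gamma(\varepsilon)\le\varepsilon\operatorname{mes}\Omega$ without further hypotheses. It is therefore natural to ask whether the cost estimate needs (H1) and (H2) in the semilinear case.

We find its exact replacement. At every strict local solution (Theorem 3),

$$\Gamma(\varepsilon)\le\big(\tfrac12\operatorname{mes}Z+o(1)\big)\,\varepsilon|\log\varepsilon|.\tag{2}$$

The proof of (2) is short, and the main result is the converse (Theorem 11). Let $n\ge2$ and let $\phi$ be smooth and not affine. For any $m_0\in[0,\operatorname{mes}\Omega)$ and any positive function $\omega$ tending to $0$ at $0$, we construct smooth $f,\bar y$, a strict local solution with $\operatorname{mes}Z=m_0$, and a sequence $\varepsilon_k\downarrow0$ such that

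$$\Gamma(\varepsilon_k)\ge\big(\tfrac12\operatorname{mes}Z+\omega(\varepsilon_k)\big)\,\varepsilon_k|\log\varepsilon_k|,\qquad\|u_{\varepsilon_k}-u_0\|_2\ge\omega(\varepsilon_k).$$

Taking $m_0=0$ shows that both estimates in (1) fail under (H1) alone. If $\phi(t)/t$ has a limit at $+\infty$, as for $\phi=\arctan$, then $u_0$ is the unique global solution and the $u_{\varepsilon_k}$ are global minimizers of $J_{\varepsilon_k}$. For the cost, the restriction to a sequence is unavoidable, because $\Gamma(\varepsilon)/\varepsilon$ is always bounded in logarithmic mean.

The closest earlier work is [5, 6]. Other estimates for central paths in function space [1, 12, 13] also rest on convexity or on second order conditions. Azmi and De Marchi [2] treat nonconvex problems in Hilbert space, for which they prove approximate optimality conditions and complementarity estimates. In finite dimension, bounded central paths of polynomial programs converge at a Hölder rate [3]. Badly behaved paths have been obtained by designing the objective or the barrier [4, 9], whereas here only $f$ and $\bar y$ are at our disposal.

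We use two known devices. We prescribe the state and the adjoint state and read off the data, as is usual for test problems [11]. We also move a parameter until two minimizers have equal cost, an idea found in Pighin's nonuniqueness theorem [10]. The difficulty is to repeat this at infinitely many scales, each time with a second minimizer that the barrier prefers by the largest possible amount.

Sections 2 and 3 contain the upper bound. Sections 4 and 5 prepare the construction, which is carried out in Section 6. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2$, and we identify sets that differ by a null set.

## 2. Penalized problem

Let $u_0$ be a strict local solution, and let $b>0$ be such that $u_0$ is the only minimizer of $J_0$ in $\mathcal U_+^s\cap\bar B_s(u_0,b)$, where $\bar B_s$ is the closed ball of $L^s$. Consider

$$\operatorname{Min}\ J_\varepsilon(u)\quad\text{s.t. }u\in\mathcal U_+^s\cap\bar B_s(u_0,b).\tag{$\mathcal{CP}^{b,s}_\varepsilon$}$$

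For $\varepsilon\ge0$ let $P_\varepsilon(a):=(\sqrt{a^2+4N\varepsilon}-a)/(2N)$, the largest root of $u(Nu+a)=\varepsilon$. Then

$$P_0(a)=a^-/N,\qquad0\le P_\varepsilon(a)-P_0(a)\le\sqrt{\varepsilon/N},\qquad aP_\varepsilon(a)\le\varepsilon.\tag{3}$$

**Proposition 1** ([5, 6]). *Problem $(\mathcal{CP}^{b,s}_\varepsilon)$ has solutions. For any choice of solutions $u_\varepsilon$, with states $y_\varepsilon$ and adjoint states $p_\varepsilon$, we have $u_\varepsilon\to u_0$ in $L^s$ and $(y_\varepsilon,p_\varepsilon)\to(y_0,p_0)$ in $W^{2,s}$, hence uniformly. Moreover $u_\varepsilon=P_\varepsilon(p_\varepsilon)$ for small $\varepsilon$.*

**Lemma 2.** *Let $u,v\in L^s$, $z:=y_{u+v}-y_u$ and $R:=\phi(y_u+z)-\phi(y_u)-\phi'(y_u)z$. Then*

$$J_0(u+v)-J_0(u)=(Nu+p_u,v)+\tfrac N2\|v\|^2+\tfrac12\|z\|^2-\int_\Omega p_uR.\tag{4}$$

*The last three terms are $O(\|v\|^2)$, uniformly when $y_u$ and $p_u$ stay bounded in $L^\infty$.*

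*Proof.* Since $-\Delta z+\phi'(y_u)z=v-R$, the adjoint equation gives $(y_u-\bar y,z)=(p_u,v-R)$, and (4) follows. Finally, $\|z\|\le C\|v\|$ and $|R|\le Cz^2$. ∎

## 3. Error estimation

**Theorem 3.** *Let $u_0$ be a strict local solution and let $b$ be as in Section 2. For any choice of solutions $u_\varepsilon$:*

(i) *Estimate (2) holds.*

(ii) *We have*

$$\liminf_{\varepsilon\downarrow0}\frac{\Gamma(\varepsilon)}\varepsilon\ge\operatorname{mes}A,\qquad\limsup_{\varepsilon\downarrow0}\frac1{|\log\varepsilon|}\int_\varepsilon^1\frac{\Gamma(t)}t\,\frac{dt}t\le\operatorname{mes}A+\tfrac12\operatorname{mes}Z.$$

*Proof.* Put $\nu(\varepsilon):=J_\varepsilon(u_\varepsilon)-J_0(u_0)$. The control $\tilde u:=P_\varepsilon(p_0)$ is feasible for small $\varepsilon$, and $J_0(\tilde u)-J_0(u_0)=O(\varepsilon)$ by (3) and (4). The functions $-\log\tilde u/|\log\varepsilon|$ are uniformly bounded for small $\varepsilon$. They tend to $1$ on $A$, to $\frac12$ on $Z$ and to $0$ elsewhere. Hence

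$$\nu(\varepsilon)\le\big(\operatorname{mes}A+\tfrac12\operatorname{mes}Z+o(1)\big)\,\varepsilon|\log\varepsilon|.\tag{5}$$

Fix $\delta>0$. For small $\varepsilon$, Proposition 1 gives $u_\varepsilon\le C$ in $\Omega$ and $u_\varepsilon\le2\varepsilon/\delta$ on $A_\delta:=\{p_0>\delta\}$. As $\delta$ is arbitrary, $-\int\log u_\varepsilon\ge(\operatorname{mes}A-o(1))|\log\varepsilon|$. Together with (5), this proves (i).

Next apply Lemma 2 at $u_\varepsilon$ with $v=-u_\varepsilon1_{A_\delta}$. The control $u_\varepsilon+v$ is feasible, because $u_0=0$ on $A_\delta$. Therefore

$$0\le J_0(u_\varepsilon+v)-J_0(u_0)=\Gamma(\varepsilon)-\varepsilon\operatorname{mes}A_\delta+O(\varepsilon^2),$$

which gives the first inequality in (ii).

The function $\nu$ is concave, being an infimum of affine functions, and $\nu'(t)=-\int\log u_t$ wherever it is differentiable. Thus $(\nu(t)/t)'=-\Gamma(t)/t^2$ almost everywhere, and

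$$\int_\varepsilon^1\Gamma(t)\,t^{-2}\,dt=\nu(\varepsilon)/\varepsilon-\nu(1).\tag{6}$$

The second inequality now follows from (5). ∎

Under (H1), part (ii) implies that for each $\delta>0$ the parameters with $|\Gamma(\varepsilon)/\varepsilon-\operatorname{mes}A|>\delta$ form a set of logarithmic density zero.

## 4. Problems with prescribed adjoint state

From now on $\phi$ is $C^\infty$. In this section $y_0\in C_c^\infty(\Omega)$ is arbitrary. Let $\mathcal P$ be the set of functions $p$ such that $p^+$ and $p^-$ belong to $C^\infty(\mathbb R^n)$ and vanish outside $\Omega$. Unless otherwise stated, $\mathcal P$ carries the uniform norm. With $p\in\mathcal P$ we associate the smooth functions

$$u_0:=p^-/N,\qquad f:=-\Delta y_0+\phi(y_0)-u_0,\qquad\bar y:=y_0+\Delta p-\phi'(y_0)p.\tag{7}$$

For these data, $u_0$ has state $y_0$ and adjoint state $p$. We denote by $A_p$, $Z_p$, $I_p$ the subsets of $\Omega$ where $p$ is positive, zero and negative. For an open set $O\subset\Omega$, we let $\chi_O\in C^\infty(\mathbb R^n)$ be positive on $O$ and zero elsewhere.

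Since $\phi'$ is bounded and continuous, $J_0$ is defined and Gâteaux differentiable on $L^2$, with gradient $Nu+p_u$. We will minimize over $L^2_+:=L^2(\Omega;\mathbb R_+)$ and return to $L^s$ in Lemma 5.

For $0\le a(x)\le L$ let $S_a:=(-\Delta+a)^{-1}$ with Dirichlet conditions, and let $S:=S_{\phi'(y_0)}$. The function $z_v:=y_{u_0+v}-y_0$ does not depend on $p$. As $z_v-z_{v'}=S_a(v-v')$ for some such $a$, we have

$$\|z_v\|_{H^2}\le C\|v\|,\qquad|z_v-z_{v'}|\le S_0|v-v'|,\qquad S_Lv\le z_v\le S_0v\ \text{ if }v\ge0.\tag{8}$$

The remainder $R(t):=\phi(y_0+t)-\phi(y_0)-\phi'(y_0)t$ satisfies

$$|R(t)|\le C\min\{|t|,t^2\},\qquad|\partial_tR(t)|\le C|t|,\qquad|\nabla_xR(t)|\le Ct^2.\tag{9}$$

By (4), the increment $J_0(u_0+v)-J_0(u_0)$ equals

$$F_p(v):=(p^+,v)+H_p(v),\qquad H_p(v):=\tfrac N2\|v\|^2+\tfrac12\|z_v\|^2-\int_\Omega pR(z_v).$$

We always minimize $F_p$ over $\mathcal V_p:=\{v\in L^2\,;\ v\ge-p^-/N\}$, where $(p^+,v)\ge0$. The Hessian at $u_0$ is

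$$Q_p(v):=N\|v\|^2+(K_pv,v),\qquad K_p:=S\,(1-p\phi''(y_0))\,S.$$

These formulas make sense for every $p\in L^\infty$.

By (8) and (9), $F_p(v)$ is Lipschitz on bounded sets of $L^\infty\times L^2$, and $F_p(v)\ge\frac N2\|v\|^2-C\|v\|$ locally uniformly in $p$. Also $F_p(v)-\frac N2\|v\|^2$ passes to the limit when $p_l\to p$ and $v_l\rightharpoonup v$.

Suppose that $p_l\to p$, $0\ne v_l\to0$ and $v_l/\|v_l\|\rightharpoonup v$. Then $z_{v_l}/\|v_l\|\to Sv$ in $L^2$, while $R(z_{v_l})/z_{v_l}^2$ is bounded and tends in measure to $\frac12\phi''(y_0)$. Hence

$$2H_{p_l}(v_l)/\|v_l\|^2\to N+(K_pv,v).\tag{10}$$

We call $p$ *coercive* if $F_p(v)\ge\alpha\|v\|^2$ on all of $\mathcal V_p$ for some $\alpha>0$. We say that $Q_p$ is *positive* on a closed convex cone if it is positive at its nonzero elements. Since $K_p$ is compact, positivity is then uniform on the unit sphere of the cone, so it persists under small changes of $p$. For $T\subset Z_p$ put

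$$\mathcal C(p,T):=\{v\in L^2\,;\ v=0\text{ on }A_p,\ v\ge0\text{ on }Z_p\setminus T\},\qquad\mathcal C(p):=\mathcal C(p,\emptyset).$$

**Lemma 4.** *Let $p\in\mathcal P$.*

(i) *If $p_l\to p$, $v_l\in\mathcal V_{p_l}$ and $\limsup F_{p_l}(v_l)\le\inf F_p$, then a subsequence of $v_l$ converges in $L^2$ to a minimizer of $F_p$.*

(ii) *If $F_p\ge\alpha\|\cdot\|^2$ on $\mathcal V_p$ with $\alpha\ge0$, then $Q_p\ge2\alpha\|\cdot\|^2$ on $\mathcal C(p)$.*

(iii) *Let $Q_p$ be positive on $\mathcal C(p,T)$. There are $\alpha,r>0$ such that, for all $p'\in\mathcal P$ near $p$ with $p'\ge0$ on $Z_p\setminus T$,*

$$F_{p'}(v)\ge\alpha\|v\|^2\quad\text{for }v\in\mathcal V_{p'},\ \|v\|\le r.$$

*If in addition $0$ is the only minimizer of $F_p$, all such $p'$ close enough to $p$ are coercive.*

(iv) *Let $p$ be coercive, and let $O_+,O_-$ be disjoint open subsets of $Z_p$. Suppose that $Q_p$ is positive on $\{v\in\mathcal C(p,O_-)\,;\ v=0\text{ on }O_+\}$. Then $p+\tau\chi_{O_+}-\sigma\chi_{O_-}$ is coercive if $\tau>0$ is small and $\sigma>0$ is small depending on $\tau$.*

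*Proof.* (i) The sequence is bounded, and any weak limit point is a minimizer. Along the corresponding subsequence the values converge, and hence so do the norms.

(ii) The bounded elements of $\mathcal C(p)$ that vanish on $\{-\delta<p<0\}$ for some $\delta>0$ are dense in $\mathcal C(p)$. For such $v$ and small $t>0$ we have $tv\in\mathcal V_p$ and $F_p(tv)=\frac12t^2Q_p(v)+o(t^2)$.

(iii) Otherwise there are such $p_l\to p$, and $0\ne v_l\to0$ in $\mathcal V_{p_l}$, with $F_{p_l}(v_l)\le\|v_l\|^2/l$. We may assume $v_l/\|v_l\|\rightharpoonup v$. Then $v\ge0$ on $A_p\cup(Z_p\setminus T)$. By (10), $(p^+,v)=0$ and $N+(K_pv,v)\le0$. Thus $0\ne v\in\mathcal C(p,T)$, and $Q_p(v)\le0$ because $\|v\|\le1$. This is a contradiction.

If $0$ is the only minimizer, every sequence with $F_{p_l}(v_l)\le\|v_l\|^2/l$ is bounded and tends to $0$ by (i). The same argument then gives the last assertion.

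(iv) Apply (iii) first at $p$ with $T=\emptyset$, and then at $p+\tau\chi_{O_+}$ with $T=O_-$. ∎

**Lemma 5.** (i) *Let $0\le\varepsilon\le1$, let $u=u_0+v$ minimize $J_\varepsilon$ on $L^2_+$, and put $\pi:=p_u-p$. Then $u=P_\varepsilon(p+\pi)$ and, with $C$ locally uniform in $p$,*

$$N|v|\le|\pi|+\sqrt{N\varepsilon},\qquad\|\pi\|\le C\|z_v\|,\qquad\|v\|_\infty+\|\pi\|_{C^1}\le C(\|v\|+\sqrt\varepsilon).\tag{11}$$

(ii) *Let $p_l\to p$, and let $v_l\neq0$ minimize $F_{p_l}$, with $v_l\to0$ and $v_l/\|v_l\|\rightharpoonup v$. Then $\pi_l/\|v_l\|\to K_pv$ uniformly.*

(iii) *Let $0$ be the only minimizer of $F_p$, and let $b>0$. For small $\varepsilon$, the solutions of $(\mathcal{CP}^{b,s}_\varepsilon)$ are exactly the minimizers of $J_\varepsilon$ on $L^2_+$.*

*Proof.* (i) For $\varepsilon>0$, the variations $u(1+th)$ with $h\in L^\infty$ give $u(Nu+p_u)=\varepsilon$. For $\varepsilon=0$ we have the usual projection formula. The first inequality then follows from (3). Next,

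$$-\Delta\pi+\phi'(y_0+z_v)\pi=z_v-p\,\big(\phi'(y_0+z_v)-\phi'(y_0)\big),\tag{12}$$

and the right-hand side is bounded by $C|z_v|$. So $\|\pi\|_{W^{2,q}}\le C_q\|z_v\|_q\le C_q'\|v\|_q$ for $2\le q<\infty$. Finitely many applications of the Sobolev embedding and of the first inequality give the third one.

(ii) Divide (12) by $\|v_l\|$ and pass to the limit, using the bounds just obtained.

(iii) Minimizers on $L^2_+$ exist by the direct method. They satisfy $J_0(u)-\varepsilon\int u\le J_\varepsilon(u_0+\varepsilon)$, and the right-hand side tends to $J_0(u_0)$. By Lemma 4(i) and (11) they converge uniformly to $u_0$, so they eventually lie in the ball. ∎

## 5. A degenerate direction

In this section $n\ge2$. We use the following hypothesis, which will be removed in the proof of Theorem 11.

**(T)** There are $y^*\in\mathbb R$ and $c>0$ such that $\phi''(y^*)\ne0$ and

$$\rho(t):=\frac{\phi(y^*+t)-\phi(y^*)-\phi'(y^*)t}{\phi''(y^*)}\ge\frac{c\,t^2}{1+t}\quad\text{for all }t\ge0.$$

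**Lemma 6.** *If $\phi$ is not affine and $\phi(t)/t$ has a limit $k_\infty$ at $+\infty$, then (T) holds.*

*Proof.* There is $a$ with $\phi'(a)\ne k_\infty$. Replacing $\phi$ by $-\phi$ does not change $\rho$, so we may assume $\phi'(a)<k_\infty$. By Sard's theorem, $\phi'$ has a regular value $k\in(\phi'(a),k_\infty)$. Let $y^*$ be the largest minimizer of $\phi(t)-kt$ on $[a,\infty)$. Then $y^*>a$, $\phi'(y^*)=k$ and $\phi''(y^*)>0$. The function $\rho$ is positive on $(0,\infty)$, is equivalent to $t^2/2$ at $0$, and grows linearly at infinity. ∎

For measurable $W\subset\Omega$, let $\lambda(p,W)$ be the bottom of the spectrum of $N+1_WK_p1_W$ on $L^2(\Omega)$. When this number $\lambda$ is less than $N$, it is the minimum of $Q_p$ on the unit sphere of $L^2(W)$. The minimizers, called *ground states*, then satisfy $(N-\lambda)v=-K_pv$ on $W$. The function $\lambda$ is nonincreasing in $W$. Since $K_p$ is compact, it is continuous in $(p,1_W)\in L^\infty\times L^1$.

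Let $\psi>0$ be the first Dirichlet eigenfunction of $-\Delta$, with $\|\psi\|=1$.

**Lemma 7.** *Assume (T) and let $\delta_0>0$. There are $y_0\in C_c^\infty(\Omega)$, with values between $0$ and $y^*$, and a coercive $p_*\in\mathcal P$ such that:*

(a) *The set $\{p_*\ne0\}$ is a finite union of disjoint balls, of measure less than $\delta_0$.*

(b) *$\lambda(p_*,\Omega\setminus A_{p_*})<0$.*

(c) *If $v\ne0$ and $Q_{p_*}(v)\le0$, then $(v,\psi)\ne0$, and $(v,\psi)\,v>0$ outside a set of measure less than $\delta_0$.*

*Proof. Step 1: a model form.* Put $\kappa:=\phi'(y^*)$, and let $\Lambda$ be the first eigenvalue of $-\Delta+\kappa$. For $\beta>0$ define

$$\mu:=(N+\beta)\Lambda^2,\qquad Q_\infty(v):=N\|v\|^2-\mu\|S_\kappa v\|^2.$$

The lowest eigenvalue of $Q_\infty$ is $-\beta$, with eigenfunction $\psi$. As $\beta\downarrow0$, the rest of the spectrum stays above a positive constant. Hence the unit vectors with $Q_\infty(v)\le\beta$ approach $\pm\psi$. Fix $\beta$ so small that they all satisfy the conclusion of (c).

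Take $x_0\in\partial\Omega$ and a smooth compactly supported $\vartheta$ equal to $1$ near $0$. Put $\psi_r:=\psi\,\vartheta((\cdot-x_0)/r)$. Since $\psi$ is Lipschitz and $\psi(x_0)=0$, we have $\|\Delta\psi_r\|\le Cr^{n/2-1}$. As $n\ge2$, it follows that $\psi_r\rightharpoonup0$ in $H^2\cap H_0^1$ when $r\downarrow0$. By Mazur's lemma, $\psi$ is a strong limit of functions vanishing near $x_0$. So some $\zeta\in H^2\cap H^1_0$ vanishes on a ball $B\Subset\Omega$ and satisfies

$$N\|(-\Delta+\kappa)\zeta\|^2<\mu\|\zeta\|^2.$$

*Step 2: choice of $y_0$.* Take an open set $D$ with $B\subset D\Subset\Omega$, and $y_0\in C_c^\infty(\Omega)$ with values between $0$ and $y^*$ and equal to $y^*$ on $D$. For $M\ge0$ put

$$q:=\frac{(1+\mu)1_D-M1_B}{\phi''(y^*)},\qquad\text{so that}\qquad K_q=S\big(1-(1+\mu)1_D+M1_B\big)S.$$

As $\operatorname{mes}(\Omega\setminus D)\to0$, we have $\|1_{\Omega\setminus D}S_\kappa\|\to0$ and $S-S_\kappa=S(\kappa-\phi'(y_0))S_\kappa\to0$ in norm. We can therefore fix $D$ and $y_0$ so that, for every $M\ge0$,

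$$Q_q\ge Q_\infty-\tfrac\beta2\|\cdot\|^2,\qquad Q_q(S^{-1}\zeta)<0.\tag{13}$$

*Step 3: choice of $M$.* We claim that $H_q(v)\ge\frac N4\|v\|^2$ for all $v\ge0$ if $M$ is large. By (8) and (9),

$$H_q(v)\ge\tfrac N2\|v\|^2-C\min\{\|v\|,\|S_0v\|^2\}+M\int_B\rho(z_v),$$

where $C$ is independent of $M$ and the integral is nonnegative. This settles the case $\|v\|\ge4C/N$.

Put $g:=S_L1_B$, which is positive in $\Omega$. For $\|v\|\le4C/N$, hypothesis (T), Jensen's inequality for $t^2/(1+t)$ and (8) give $\int_B\rho(z_v)\ge c'(g,v)^2$ with $c'>0$. On the other hand, there is $C'$ such that

$$C\|S_0v\|^2\le\tfrac N4\|v\|^2+C'(g,v)^2\quad\text{for all }v\ge0.$$

Indeed, nonnegative unit vectors with $(g,v_l)\to0$ tend weakly to $0$, and $S_0$ is compact. We fix $M\ge C'/c'$, which proves the claim.

*Step 4: concentration on a small set.* Suppose that $v\ge0$ outside a set of measure at most $\varsigma$. By compactness of $S_0$, we have $\|S_0v^-\|\le o(1)\|v\|$ uniformly as $\varsigma\downarrow0$. For small $\varsigma$, (8) and (9) therefore give

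$$H_q(v)\ge H_q(v^+)+\tfrac N2\|v^-\|^2-C\|v\|\,\|S_0v^-\|\ge\tfrac N8\|v\|^2.\tag{14}$$

Fix such a $\varsigma<\delta_0$, so small that also $\lambda(q,W)\le\frac12\lambda(q,\Omega)<0$ whenever $\operatorname{mes}(\Omega\setminus W)\le\varsigma$.

Consider the cubes of a grid of mesh $1/l$ that are contained in $D$. In each of them, replace $q$ by a multiple of a rescaled fixed smooth bump with the same integral. The bump is positive exactly on an interior ball occupying a fraction at most $\varsigma/\operatorname{mes}\Omega$ of the cube. Extending by zero, we get uniformly bounded $p_l\in\mathcal P$ that satisfy (a) and converge weakly-$*$ to $q$.

Since $S$ is compact, $K_{p_l}\to K_q$ in norm. By (8) and (9), the functions $R(z_v)/\|v\|^2$ are bounded in $W^{1,1}$, hence relatively compact in $L^1$. Therefore

$$\sup_{v\ne0}\ |H_{p_l}(v)-H_q(v)|/\|v\|^2\to0.$$

Take $p_*:=p_l$ with $l$ large. It is coercive by (14). It satisfies (b) by the choice of $\varsigma$, and (c) by (13). ∎

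**Lemma 8.** *Assume (T) and let $0\le m_0<\operatorname{mes}\Omega$. Take $y_0,p_*$ from Lemma 7 with $2\delta_0<\operatorname{mes}\Omega-m_0$. There are $\eta>0$, a set $W$ with $I_{p_*}\subset W\subset\Omega\setminus A_{p_*}$, and disjoint open sets $U,V\subset W\cap Z_{p_*}$, all with null boundary, such that $V$ is a ball, $\operatorname{mes}U>m_0$,*

$$\lambda(p_*,W)<0,\qquad\lambda(p_*,W\setminus U)>0,\qquad\lambda(p_*,W\setminus V)>0,\tag{15}$$

*and the following holds.*

**(S)** *If $\|p-p_*\|_\infty<\eta$, $0\ne v\in L^2(W)$, $Q_p(v)\le0$ and $N|v|\le|K_pv|$, then $K_pv$ is continuous. It is negative on $\bar U$ and positive on $\bar V$, or the reverse.*

*Proof.* Put $O_\theta:=\{x\in\Omega\setminus\operatorname{supp}p_*\,;\ x_1<\theta\}$ and $W_\theta:=I_{p_*}\cup O_\theta$. The function $\theta\mapsto\lambda(p_*,W_\theta)$ is positive near $-\infty$ by Lemma 4(ii), and negative near $+\infty$ by (b). Let $\theta_*$ be its largest zero.

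The elements of $L^2(W_{\theta_*})$ with $Q_{p_*}\le0$ form a nontrivial linear space. By (c), it is spanned by one function $v_*$, which we choose with $(v_*,\psi)>0$. Put $\pi_*:=K_{p_*}v_*$. Then $Nv_*=-\pi_*$ on $W_{\theta_*}$, and $\pi_*$ is continuous by bootstrapping.

By (a) and (c), the open set $O_{\theta_*}\cap\{\pi_*<0\}$ has measure greater than $m_0$. Let $U$ be a finite union of balls compactly contained in it, with $\operatorname{mes}U>m_0$. Since $p_*$ is coercive, $v_*\notin\mathcal C(p_*)$. So there is a ball $V\Subset O_{\theta_*}\cap\{\pi_*>0\}$.

As $v_*$ does not vanish on $U$ or on $V$, removing either set from $W_{\theta_*}$ makes $\lambda$ positive. Hence (15) holds for $W=W_\theta$ with $\theta>\theta_*$ close to $\theta_*$.

Continuity in (S) again follows by bootstrapping. Suppose that the sign assertion fails for unit vectors $v_l$, with $\theta_l\downarrow\theta_*$ and $p_l\to p_*$. The inequality $N|v_l|\le|K_{p_l}v_l|$ bounds $K_{p_l}v_l$ in $C^1(\bar\Omega)$ and gives $\|K_{p_l}v_l\|\ge N$. Along a subsequence, $v_l\rightharpoonup v\in L^2(W_{\theta_*})$ and $K_{p_l}v_l\to K_{p_*}v\ne0$ uniformly. Since $Q_{p_*}(v)\le0$, this limit is a nonzero multiple of $\pi_*$, a contradiction. ∎

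We fix these objects and write

$$W^0:=W\setminus(U\cup V),\qquad\lambda_p(X):=\lambda(p,W^0\cup X)\quad\text{for }X\subset U\cup V.$$

**Lemma 9.** *Let $\|p-p_*\|_\infty<\eta$.*

(i) *If $X\subset X'\subset U\cup V$ and $\operatorname{mes}(X'\setminus X)>0$, then $\lambda_p(X)$ and $\lambda_p(X')$ are not both zero.*

(ii) *Let $X\subset U\cup V$, $U'\subset U$ and $V'\subset V$ be disjoint. Let $\mathcal C$ be the cone of functions in $L^2(W^0\cup X\cup U'\cup V')$ that are nonnegative on $U'\cup V'$. Then $Q_p$ is positive on $\mathcal C$ if and only if*

$$\lambda_p(X\cup U')>0\quad\text{and}\quad\lambda_p(X\cup V')>0.$$

*If $\lambda_p(X\cup U')<0$, then $Q_p$ takes a negative value on $\mathcal C$.*

*Proof.* (i) Otherwise a ground state $v$ for $X$ is also one for $X'$. Then $K_pv=-Nv=0$ on $X'\setminus X$, contrary to (S).

(ii) If $\lambda_p(X\cup U')\le0$, a corresponding ground state has constant sign on $U'$ by (S). So it belongs to $\mathcal C$ up to sign. The same holds with $V'$. This proves necessity and the last assertion.

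Conversely, suppose that the infimum $\lambda$ of $Q_p$ on the unit sphere of $\mathcal C$ is nonpositive. By compactness of $K_p$ it is attained at some $v$, and $v$ minimizes $Q_p-\lambda\|\cdot\|^2$ on $\mathcal C$. Thus

$$(N-\lambda)v=-K_pv\ \text{ on }W^0\cup X,\qquad(N-\lambda)v=(K_pv)^-\ \text{ on }U'\cup V'.$$

By (S), $v$ vanishes on $U'$ or on $V'$. So one of the two inequalities fails. ∎

We call $p\in\mathcal P$ *admissible* if it is coercive, $\|p-p_*\|_\infty<\eta$, and

$$I_p=W^0\cup X_p,\qquad Z_p=U_p\cup V_p,\qquad\lambda_p(X_p\cup U_p\cup V_p)<0.$$

Here $X_p\subset U\cup V$, the set $U_p\subset U$ is nonempty and open with null boundary, and $V_p\subset V$ is a ball.

An admissible $p$ with $U_p=U$ exists. Indeed, apply Lemma 4(iv) to $p_*$, taking for $O_+$ and $O_-$ the interiors of $Z_{p_*}\setminus W$ and $Z_{p_*}\cap W^0$. The positivity hypothesis follows from (15) and Lemma 9(ii), and the inequality $\lambda_p(U\cup V)<0$ follows from (15) by continuity.

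## 6. Lower bounds for the logarithmic barrier

Near $u_0$, the set $U_p$ contributes about $\frac12\varepsilon|\log\varepsilon|$ per unit measure to the penalty. The next proposition creates a competitor that is positive on a prescribed part of $U_p$ and so avoids this contribution. Its cost is then tuned to be just small enough for the barrier to prefer it.

We keep the setting of Section 5, and fix $\omega:(0,1)\to(0,\infty)$ with $\omega(\varepsilon)\to0$ as $\varepsilon\downarrow0$.

**Proposition 10.** *Let $p$ be admissible. Let $U'\subset U_p$ be open with null boundary, with $0<m:=\operatorname{mes}U'<\operatorname{mes}U_p$. Let $\delta\in(0,\frac16)$ and $\bar\varepsilon\in(0,1)$. There are $\varepsilon\in(0,\bar\varepsilon)$ and an admissible $p'$ with the following properties.*

(i) *$U_{p'}=U'$, $\operatorname{mes}V_{p'}<\delta m$, and $p'=p$ outside $Z_p$. The functions $(p')^\pm$ can be taken arbitrarily close to $p^\pm$ in $C^\infty$.*

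(ii) *For the data (7) of any $p''\in\mathcal P$ close enough to $p'$, every minimizer $u$ of $J_\varepsilon$ on $L^2_+$ satisfies*

$$\|u-u_0\|\ge\omega(\varepsilon),\qquad J_0(u)-J_0(u_0)\ge(\tfrac12-3\delta)\,m\,\varepsilon|\log\varepsilon|.$$

*Proof. Step 1: choice of sets.* By Lemmas 4(ii) and 9(ii), $\lambda_p(X_p\cup U_p)>0$. By admissibility and continuity, there is then a ball $V^\circ\Subset V_p$, concentric with $V_p$, such that

$$\lambda_p(Y)=0,\qquad Y:=X_p\cup U_p\cup(V_p\setminus V^\circ).$$

By Lemma 9(i), removing a set of positive measure from $Y$ makes $\lambda_p$ positive. Adding one within $U\cup V$ makes it negative. We can thus choose, in this order:

- a ball $V'\Subset V^\circ$ with $\operatorname{mes}V'<\delta m/2$, so small that $\lambda_p((Y\setminus U')\cup V')>0$;
- a ball $E\subset U_p\setminus\overline{U'}$ so small that $\lambda_p((Y\setminus E)\cup V')<0$;
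- a thin open spherical shell $T\subset V_p\setminus\overline{V'}$ containing $\partial V^\circ$, with $\operatorname{mes}T<\delta m/2$.

Put $X:=Y\setminus(U'\cup E\cup T)$. If $T$ is thin enough, then

$$\lambda_p(X\cup U'\cup E)>0,\qquad\lambda_p(X\cup T\cup V')>0,\qquad\lambda_p(X\cup T\cup U')>0,\tag{16}$$

$$\lambda_p(X\cup T\cup U'\cup E)<0,\qquad\lambda_p(X\cup T\cup U'\cup V')<0.\tag{17}$$

Indeed, the sets in (16) are $Y\setminus T$, a subset of $(Y\setminus U')\cup V'\cup T$, and $(Y\setminus E)\cup T$. Those in (17) are $Y\cup T$ and a superset of $(Y\setminus E)\cup V'$. All the perturbations of $p$ below are taken so small that (16), (17) and $\|p-p_*\|_\infty<\eta$ remain true.

Apply Lemma 4(iv), taking for $O_+$ and $O_-$ the interiors of $V^\circ\setminus(V'\cup T)$ and $X\cap(U_p\cup V_p)$. Its hypothesis follows from Lemma 9(ii) and the first two inequalities in (16). We obtain a coercive $\tilde p$ with

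$$I_{\tilde p}=W^0\cup X,\qquad Z_{\tilde p}=U'\cup E\cup T\cup V'.$$

For $\sigma,\tau\ge0$ define

$$p_{\sigma,\tau}:=\tilde p+\tau\chi_E-\sigma\chi_T,\qquad a:=\operatorname{mes}(A_{\tilde p}\cup E).$$

*Step 2: the active set of a second minimizer.* We claim that, for small $\sigma$ and $\tau$, every minimizer $v\ne0$ of $F_{p_{\sigma,\tau}}$ satisfies

$$\operatorname{mes}\{p_{\sigma,\tau}^-/N+v=0\}<a+\delta m.\tag{18}$$

Suppose this fails for minimizers $v_l\neq0$ associated with $p_l:=p_{\sigma_l,\tau_l}\to\tilde p$. By Lemma 4(i), $v_l\to0$. By Lemma 5,

$$Nv_l=(p_l+\pi_l)^--p_l^-=-w_l\pi_l,\qquad w_l:=\int_0^11_{\{p_l+t\pi_l<0\}}\,dt.$$

Along a subsequence, $v_l/\|v_l\|\rightharpoonup v$, $w_l\to w$ weakly-$*$, and $\pi_l/\|v_l\|\to\pi:=K_{\tilde p}v$ uniformly. Since $\|\pi\|\ge N$, we have $v\ne0$. Moreover $Nv=-w\pi$, with $0\le w\le1$ and $w=0$ on $A_{\tilde p}$. Hence $v\in L^2(W)$ and

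$$Q_{\tilde p}(v)=-N^{-1}\int_\Omega w(1-w)\pi^2\le0,$$

so (S) applies.

On $U'\cup E$ we have $v\ge0$, because $p_l\ge0$ there. If $\pi$ were positive on $\bar U$, then $v$ would vanish on $U'\cup E$, contradicting the second inequality in (16). So $\pi<0$ on $\bar U$.

For large $l$, the control $(p_l+\pi_l)^-/N$ is therefore positive on $U'$. It is also eventually positive at each point of $I_{\tilde p}$. The upper limit of the measure of its zero set is thus at most $a+\operatorname{mes}(T\cup V')<a+\delta m$. This contradiction proves (18).

*Step 3: two minimizers with equal cost.* For $\sigma,\tau>0$ the cone $\mathcal C(p_{\sigma,\tau})$ does not depend on the parameters. The Hessian is positive on it, by Lemma 9(ii) and the last two inequalities in (16). By Lemma 4(iv), we can fix $\tau_0>0$ and then $\sigma>0$ such that $p_{\sigma,\tau_0}$ is coercive. We take them small enough for Step 2 to apply for all $\tau\in[0,\tau_0]$.

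Write $F_\tau:=F_{p_{\sigma,\tau}}$. This function is affine in $\tau\in[0,\tau_0]$. The control $\hat u:=p_{\sigma,\tau}^-/N$ and the feasible set do not depend on $\tau$. For $\tau=0$, the Hessian takes a negative value on $\mathcal C(p_{\sigma,0})$, by (17) and Lemma 9(ii). Hence $\inf F_0<0$ by Lemma 4(ii).

Let $\tau_*$ be the infimum of the $\tau\in[0,\tau_0]$ for which $p_{\sigma,\tau}$ is coercive, and put $\hat p:=p_{\sigma,\tau_*}$. Then $F_{\tau_*}\ge0$, so $\tau_*>0$. If $0$ were its only minimizer, Lemma 4(iii) would give coercivity for some $\tau<\tau_*$. So there is a feasible $\hat v\ne0$ with $F_{\tau_*}(\hat v)=0$, and in particular $\tau_*<\tau_0$.

For $\tau\in(\tau_*,\tau_0]$, the function $F_\tau$ is a convex combination of $F_{\tau_*}$ and $F_{\tau_0}$ with positive weight on the latter. Hence $p_{\sigma,\tau}$ is coercive. By the second inequality in (17) it is admissible, with zero set $U'\cup V'$, and it satisfies (i).

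*Step 4: the penalized cost near $\hat u$.* By Lemma 4(iii) there are $\alpha,r>0$ such that $F_{\tau_*}(v)\ge\alpha\|v\|^2$ for feasible $v$ with $\|v\|\le2r$. In particular $\|\hat v\|>2r$. We also have $F_{\tau_*}(v)\ge(\hat p^+,v)-C\|v\|^2$, and $F_\tau\ge\frac12F_{\tau_*}$ for $\tau>\tau_*$ close to $\tau_*$. For these $\tau$ and some $c>0$ independent of $\tau$,

$$F_\tau(u-\hat u)\ge c\int_\Omega\big[(u-\hat u)^2+\hat p^+u\big]\quad\text{if }u\ge0,\ \|u-\hat u\|\le2r.$$

For $\varepsilon\le1$, the pointwise infimum over $u>0$ of $c[(u-\hat u)^2+\hat p^+u]-\varepsilon\log u$ is at least $-C\varepsilon$ everywhere. It is at least $\varepsilon\log(c\hat p/\varepsilon)$ on $A_{\hat p}$, a set of measure $a$, and at least $\frac\varepsilon2\log(2c/\varepsilon)$ on $U'$. Put

$$G_{\tau,\varepsilon}(u):=F_\tau(u-\hat u)-\varepsilon\int_\Omega\log u.$$

Fatou's lemma gives, as $\varepsilon\downarrow0$ and uniformly in these $\tau$,

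$$\inf_{u\ge0,\ \|u-\hat u\|\le2r}G_{\tau,\varepsilon}(u)\ge\big(a+\tfrac m2-o(1)\big)\,\varepsilon|\log\varepsilon|.\tag{19}$$

*Step 5: a better competitor.* Let $\tau_l\downarrow\tau_*$, and let $h_l$ be the infimum of $F_{\tau_l}$ over the feasible $v$ with $\|v\|\ge r$. Then $0<h_l\le F_{\tau_l}(\hat v)\to0$. For large $l$ define $\varepsilon_l\to0$ by

$$h_l=(\tfrac12-2\delta)\,m\,\varepsilon_l|\log\varepsilon_l|.$$

Choose feasible $v_l$ with $\|v_l\|\ge r$ and $F_{\tau_l}(v_l)\le(1+1/l)h_l$. By Lemma 4(i), a subsequence converges in $L^2$ and almost everywhere to a minimizer $v\ne0$ of $F_{\tau_*}$.

Put $u_l:=\hat u+v_l+\varepsilon_l$. The functions $-\log u_l/|\log\varepsilon_l|$ are at most $1$, and they tend to $0$ where $\hat u+v>0$. Also $F_{\tau_l}(v_l+\varepsilon_l)\le F_{\tau_l}(v_l)+C\varepsilon_l$. By Fatou's lemma and (18),

$$G_{\tau_l,\varepsilon_l}(u_l)\le\big(a+\tfrac m2-\delta m+o(1)\big)\,\varepsilon_l|\log\varepsilon_l|.$$

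Fix $l$ so large that this value is strictly less than the infimum in (19), and that $\varepsilon_l<\bar\varepsilon$ and $\omega(\varepsilon_l)\le r$. Set $p':=p_{\sigma,\tau_l}$ and $\varepsilon:=\varepsilon_l$.

As $p''\to p'$, the functions $u\mapsto F_{p''}(u-(p'')^-/N)$ converge to $F_{\tau_l}(u-\hat u)$ uniformly on bounded sets, and the minimizers of the corresponding penalized problems stay bounded. For $p''$ close to $p'$, the strict inequality thus persists, and every minimizer $u$ satisfies $\|u-\hat u\|>2r$. It follows that $F_{\tau_l}(u-\hat u)\ge h_l$. After shrinking the neighbourhood of $p'$, these two inequalities give (ii). ∎

**Theorem 11.** *Let $n\ge2$, let $\Omega$, $N$, $s$ be as in Section 1, and let $\phi$ be $C^\infty$, nondecreasing, Lipschitz and not affine. Let $m_0\in[0,\operatorname{mes}\Omega)$, and let $\omega:(0,1)\to(0,\infty)$ tend to $0$ at $0$.*

*There are $f,\bar y\in C^\infty(\bar\Omega)$, a strict local solution $u_0$ of $(\mathcal{CP}_0^s)$ with $\operatorname{mes}Z=m_0$, a radius $b$ as in Section 2, and a sequence $\varepsilon_k\downarrow0$, such that all solutions of $(\mathcal{CP}^{b,s}_{\varepsilon_k})$ satisfy*

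$$J_0(u_{\varepsilon_k})-J_0(u_0)\ge\big(\tfrac12m_0+\omega(\varepsilon_k)\big)\,\varepsilon_k|\log\varepsilon_k|,\tag{20}$$

$$\min\big\{\|u_{\varepsilon_k}-u_0\|,\ \|y_{\varepsilon_k}-y_0\|,\ \|p_{\varepsilon_k}-p_0\|\big\}\ge\omega(\varepsilon_k).\tag{21}$$

*If $\phi(t)/t$ has a limit at $+\infty$, then in addition $u_0$ is the unique global solution and these solutions are the global minimizers of $J_{\varepsilon_k}$.*

*Proof.* Assume first (T). Choose nested sets $U_k:=U\cap\{x_1<c_k\}$ whose measures $m_k<\operatorname{mes}U$ decrease strictly to $m_0$. Choose $\delta_k\downarrow0$ with $(\frac12-3\delta_k)m_k>\frac12m_0$.

Start from an admissible function with $U_p=U$, and apply Proposition 10 repeatedly with $U'=U_k$ and $\delta=\delta_k$. This gives admissible functions $p^k$ and parameters $\varepsilon_k\downarrow0$. We take $\varepsilon_k$ so small that

$$\omega(\varepsilon_k)\le(\tfrac12-3\delta_k)m_k-\tfrac12m_0.$$

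After step $k$, fix a closed uniform ball $\mathcal N_k\subset\mathcal P$ around $p^k$ on which Proposition 10(ii) holds. Since $p^k$ is coercive, Lemma 4(i) allows us to require also that

$$p''\in\mathcal N_k,\quad v\in\mathcal V_{p''},\quad F_{p''}(v)\le0\qquad\Longrightarrow\qquad\|v\|\le1/k.\tag{22}$$

Take the later perturbations so small that $(p^j)^\pm$ converge in $C^\infty$ and $p^j\in\mathcal N_k$ for all $j\ge k$. The limit $p$ belongs to $\mathcal P$ and to every $\mathcal N_k$. Define the data by (7).

Nonzero values of $p^k$ are never modified. So $Z_p$ is the decreasing intersection of the sets $Z_{p^k}$, and it has measure $m_0$. By (22), $u_0$ is the unique global solution. Fix any $b>0$ and discard finitely many $k$. Lemma 5(iii) and Proposition 10(ii) then give (20), the bound for the controls in (21), and the assertion about global minimizers.

To obtain all of (21), carry out the construction with $\tilde\omega(\varepsilon):=\sqrt{\omega(\varepsilon)}+\varepsilon^{1/4}$ in place of $\omega$. By the first two inequalities in (11), all three errors are at least $c\,\tilde\omega(\varepsilon_k)\ge\omega(\varepsilon_k)$ for large $k$.

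By Lemma 6, it remains to treat the case where $\phi(t)/t$ has no limit at $+\infty$. There are then $y^*>0$ and $\beta>0$ such that $\phi''\ne0$ on $[y^*,y^*+2\beta]$. Let $\vartheta$ be a smooth function with values in $[0,1]$, equal to $1$ up to $y^*+\beta$ and to $0$ beyond $y^*+2\beta$. Define $\tilde\phi$ by

$$\tilde\phi''=\vartheta\phi'',\qquad\tilde\phi=\phi\ \text{ on }(-\infty,y^*+\beta].$$

This function is smooth, nondecreasing and Lipschitz, and it satisfies (T) at $y^*$. Construct the example for $\tilde\phi$. Since $0\le y_0\le y^*$ and $s>n/2$, the states of all controls in $\bar B_s(u_0,b)$ stay below $y^*+\beta$ if $b$ is small. On this ball the states, adjoint states and costs for $\phi$ and $\tilde\phi$ coincide, which completes the proof. ∎

**Corollary 12** (Optimal bound). *Let $n\ge2$ and let $\phi$ be $C^\infty$, nondecreasing and Lipschitz.*

(i) *If $\phi$ is not affine, then*

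$$\sup\ \limsup_{\varepsilon\downarrow0}\frac{J_0(u_\varepsilon)-J_0(u_0)}{\varepsilon|\log\varepsilon|}=\tfrac12\operatorname{mes}\Omega,$$

*where the supremum is over all smooth data and all strict local solutions.*

(ii) *The estimate $\Gamma(\varepsilon)=O(\varepsilon)$ holds for all smooth data, at every strict local solution satisfying (H1), if and only if $\phi$ is affine.*

*Proof.* Part (i) follows from Theorems 3 and 11. If $\phi$ is not affine, Theorem 11 with $m_0=0$ and $\omega(\varepsilon)=|\log\varepsilon|^{-1/2}$ contradicts the estimate in (ii). If $\phi$ is affine, convexity gives

$$\Gamma(\varepsilon)\le\int_\Omega\frac{\varepsilon}{u_\varepsilon}(u_\varepsilon-u_0)\le\varepsilon\operatorname{mes}\Omega$$

for small $\varepsilon$. ∎

**Remark 13.** Theorem 11 applies to analytic $\phi$, but the logarithmic loss cannot occur at a strict local minimizer of an analytic function on $\mathbb R^d_+$. In that setting, the largest value of $\Gamma(\varepsilon)/\varepsilon$ over the solutions of the localized problem is definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [7]. It therefore has a limit in $[0,\infty]$. Testing with $u_0+\varepsilon(1,\dots,1)$ and using (6) shows that this limit is at most $d$.

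**Remark 14.** In our examples $p_0$ is flat on its zero set, so the transversality condition used in [5] for the $O(\varepsilon^{3/4})$ estimate fails. We do not determine the worst case under that condition. Our lower bounds concern solutions of the penalized problem, and make no claim about its other stationary points.
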